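# Optimal regret for constrained online control of nonlinear systems without exponential stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how nonlinear dynamics limit the regret attainable in constrained control with time-varying, sequentially revealed costs. For linear systems and for exponentially stabilized nonlinear systems, the dynamic regret is known to be linear in the path length $P$ of the optimal steady states, independently of the horizon $T$. We prove that this fails for every smooth system whose steady states extend in a direction that its linearization cannot reach: the regret then grows polynomially in $T$. For driftless systems with independent, bracket-generating input fields, we determine the minimax regret up to constant factors. If $s$ is the degree of nonholonomy, it is $T^{(s-1)/(2s-1)}P^{s/(2s-1)}$ for Lipschitz costs. For quadratic costs it is $P$ if $s\le2$, and $T^{(s-2)/(3s-2)}P^{2s/(3s-2)}$ otherwise. These lower bounds hold for randomized algorithms and against the optimal trajectory in hindsight. For general convex costs and regular systems, the optimal deterministic static regret is $T^{(2s-1)/(3s-1)}$. All rates are attained, without constraint violation, by a standard online optimization algorithm combined with an event-triggered reference governor.

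## 1 Introduction

In online convex optimization (OCO), an algorithm commits to a decision and only afterwards learns the cost function by which that decision is judged [1]. If the decision is the operating point of a plant, the plant must also be driven there within its constraints. A basic question is how much regret this adds, and which properties of the dynamics determine the amount.

For linear dynamics, much is known. Nonstochastic control attains $\sqrt T$-type regret against linear policies [2] and against steady states [3, 4], and Xu [5] proves a minimax equivalence with online learning under a norm switching cost. Results for nonlinear dynamics rely on contraction [6], or are expressed through abstract stability and complexity terms [7].

Many controllable systems, including wheeled vehicles, admit no smooth stabilizing state feedback [8]. For such systems, practical tracking [9], extremum seeking [10] and the complexity of approximating a given infeasible path [11] have been studied. It is also known that model predictive control with quadratic costs can fail to stabilize them [12, 13]. These works do not consider regret.

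The line of research nearest to ours tracks time-varying optimal steady states. For linear systems, regret proportional to their path length is attainable and optimal [14], and it remains attainable under constraints [15, 16]. Nonhoff, Köhler and Müller [17] obtain the same rate for constrained nonlinear systems by placing a reference governor (RG) between an OCO algorithm and an exponentially stabilizing Lipschitz feedback.

The known rates for nonlinear systems thus agree with the linear ones, but only under assumptions that impose linear-like recovery from errors. We show that the rates change without these assumptions. Our contributions are:

1. a modular framework that needs no stabilizing feedback, only a Hölder bound on the cost of reaching a steady state (Theorem 1);
2. a converse to [17] for general smooth systems, in which failure of a first-order rank condition at a single steady state forces polynomial regret (Theorem 2, Corollary 2);
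3. the minimax rates for nonholonomic systems, in terms of the number $s$ of Lie bracket levels needed to span the state space (Theorems 3 and 4).

Table 1 lists the resulting rates. To our knowledge, they are the first minimax regret rates in online control that depend on the Lie algebra of the system.

| Costs and benchmark | Fully actuated ($s=1$) | Unicycle ($s=2$) | Car ($s=3$) |
|---|---|---|---|
| Quadratic, optimal steady states | $P$ | $P$ | $T^{1/7}P^{6/7}$ |
| Lipschitz, optimal steady states | $P$ | $T^{1/3}P^{2/3}$ | $T^{2/5}P^{3/5}$ |
| Convex, best fixed steady state | $T^{1/2}$ | $T^{3/5}$ | $T^{5/8}$ |

*Table 1. Minimax regret for horizon $T$ and path length $P$. The last row refers to deterministic algorithms.*

Several ingredients are borrowed. The architecture is that of [17]. Commutator maneuvers and privileged coordinates are classical [18, 19]. The integration by parts in Lemma 2 is in the spirit of the Goh transformation and of rough-path estimates [20]. The trade-off between regret and rare updates is known from switching-constrained OCO [21], and the martingale adversary in Theorem 4 follows an idea from repeated games with incomplete information [22].

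**Notation.** Norms are Euclidean, and $[u]_i$ is the $i$th entry of $u$. For a vector field $X$, the derivative of a function $\psi$ along $X$ is $X\psi$. Positive constants $c,C,T_0$ may change from line to line. They depend on the system, its constraint and reference sets, and the exponent $p$ below, but not on $T$, $P$ or the costs. We write $a\asymp b$ if $cb\le a\le Cb$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise.

**Organization.** Section 2 states the problem, Section 3 describes the framework, and Section 4 contains the regret bounds. Section 5 gives examples and Section 6 concludes. The appendices contain the proofs.

## 2 Problem setup

We consider a known system with constraints,
$$x_{t+1}=f(x_t,u_t),\qquad z_t:=(x_t,u_t)\in\mathcal Z\subseteq\mathbb R^n\times\mathbb R^m. \tag{1}$$
A *trajectory* obeys the dynamics, and it is *admissible* if it also stays in $\mathcal Z$.

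Steady states are indexed by a compact convex set $\mathcal V\subset\mathbb R^o$ with nonempty interior and diameter $d$. More precisely, $\zeta:\mathcal V\to\mathcal Z$ is injective and $l$-Lipschitz, and its state component $h$ satisfies $h(v)=f(\zeta(v))$. We assume $x_0\in h(\mathcal V)$.

At time $t$, an algorithm chooses $u_t$ knowing $x_t$ and the past costs $L_0,\dots,L_{t-1}$. It then pays $L_t(z_t)$. The best total cost in hindsight is
$$J_T^*:=\inf\Big\{\sum_t L_t(z_t)\ \Big|\ (z_t)\text{ admissible, starting at }x_0\Big\}.$$
The steady-state cost is $\bar L_t:=L_t\circ\zeta$.

For $p\in[1,2]$, let $\mathcal L_p$ be the class of costs $L$ such that $\bar L$ has a unique minimizer $\eta$ on $\mathcal V$ and
$$L(z)-\bar L(\eta)\le\|z-\zeta(\eta)\|^p\qquad\text{for all }z\in\mathcal Z. \tag{2}$$
Let $\mathcal L_p^*\subseteq\mathcal L_p$ consist of the *tracking costs*, for which $\zeta(\eta)$ also minimizes $L$ over $\mathcal Z$. Up to scaling, $\mathcal L_1$ contains the Lipschitz costs of [17], and $\mathcal L_2^*$ contains the usual quadratic tracking costs.

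## 3 The proposed framework

An OCO algorithm proposes a reference $r_t\in\mathcal V$. The RG decides whether to adopt it as the target $v_t$, and a steering law drives the system towards $\zeta(v_t)$.

### 3.1 Steering law

**Assumption 1.** For a given $p\in[1,2]$, there are $\beta\in(0,1]$ and $\gamma,\epsilon_0>0$ with the following property. For every $v\in\mathcal V$ and every $x$ within distance $\epsilon_0$ of $h(\mathcal V)$, there is an admissible trajectory $\mathcal M(x,v)=(z_t)_{t\ge0}$ starting at $x$ with
$$\sum_{t=0}^\infty\|z_t-\zeta(v)\|^p\le\gamma\|x-h(v)\|^\beta. \tag{3}$$

This is a Hölder version of cost controllability [13]. It requires no continuity of $f$ or of $\mathcal M$. If $\beta<1$, a small correction costs much more than its size. We define
$$\theta:=\frac{1-\beta}{p+1-\beta}\in[0,\tfrac12).$$

### 3.2 Reference governor

Standard RGs move the target whenever it is safe to do so. For $\beta<1$ this is wasteful, so our RG waits until a correction is worth its cost. Let $\Pi_t:=\sum_{i=1}^t\|r_i-r_{i-1}\|$ and $\kappa:=d/\epsilon_0$. Set $\delta_t:=0$ if $\beta=1$, and otherwise
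$$\delta_t:=\Big(\frac{\Pi_t}{t+1}\Big)^{1/(p+1-\beta)}.$$
We call $t$ an *update time* if $t=0$ or
$$\|r_t-v_{t-1}\|>\max\big\{\delta_t,\ \kappa\|x_t-h(v_{t-1})\|\big\}. \tag{4}$$
The first threshold suppresses small corrections. The second allows a running maneuver to be interrupted only when its remaining error is at most proportional to the requested change. The rule uses neither the horizon nor a bound on the path length.

### 3.3 OCO algorithm

Any algorithm that computes $r_t\in\mathcal V$ from $\bar L_0,\dots,\bar L_{t-1}$ may be used. As in [17], two quantities describe its performance.

**Definition 1.** For comparators $a_0,\dots,a_{T-1}\in\mathcal V$, let
$$\mathcal R_T^{\rm OCO}(a):=\sum_t\big(\bar L_t(r_t)-\bar L_t(a_t)\big),\qquad\mathcal R_T^{\rm PL}:=\Pi_{T-1}.$$

### 3.4 The complete framework

**Algorithm 1.** At each time $t$:

- **[S1]** Obtain $r_t$ from the OCO algorithm.
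- **[S2]** If $t$ is an update time, set $v_t=r_t$ and replace the current plan by $\mathcal M(x_t,v_t)$. Otherwise, set $v_t=v_{t-1}$.
- **[S3]** Apply the next input of the current plan.

## 4 Regret analysis

**Definition 2.** Let $\mathcal R_T(a):=\sum_t\big(L_t(z_t)-\bar L_t(a_t)\big)$. Each of the following is an infimum over algorithms that satisfy the constraints.

- $\mathfrak R_p(T,P)$ is the minimax value of $\mathcal R_T(\eta)$ over cost sequences in $\mathcal L_p$ whose minimizers satisfy $\sum_{t=1}^{T-1}\|\eta_t-\eta_{t-1}\|\le P$.
- $\mathfrak R_p^*(T,P)$ is the minimax value of $\sum_tL_t(z_t)-J_T^*$ over such sequences in $\mathcal L_p^*$.
- $\mathfrak R_{\rm cvx}(T,P)$ is the minimax value of $\mathcal R_T(a)$ over $1$-Lipschitz costs with convex $\bar L_t$ and comparators of path length at most $P$.

In the first two cases, algorithms may randomize, and the regret is an expectation for a fixed cost sequence. In the third case, algorithms are deterministic.

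For tracking costs we have $J_T^*\ge\sum_t\bar L_t(\eta_t)$, and hence $\mathfrak R_p^*\le\mathfrak R_p$. We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined and satisfies the constraints at all times. For every reference sequence and every $T$,*
$$\sum_t\|z_t-\zeta(r_t)\|^p\le B_T:=C\|x_0-h(r_0)\|^\beta+C\,T^\theta\big(\mathcal R_T^{\rm PL}\big)^{1-\theta}. \tag{5}$$
*If $p=1$ and the costs are $1$-Lipschitz, then $\mathcal R_T(a)\le\mathcal R_T^{\rm OCO}(a)+B_T$ for all comparators $a$.*

**Corollary 1.** *Let Assumption 1 hold. The choice $r_t=\eta_{t-1}$ gives*
$$\mathfrak R_p(T,P)\le CT^\theta P^{1-\theta},\qquad1\le P\le T.$$
*If $p=1$, online gradient descent with a step size depending on $T$ and $P$ gives*
$$\mathfrak R_{\rm cvx}(T,P)\le CT^{\frac1{2-\theta}}(1+P)^{\frac{1-\theta}{2-\theta}},\qquad0\le P\le T.$$

Both results are proved in Appendix A. For $p=\beta=1$, Theorem 1 has the form of [17, Theorem 1]. For $\beta<1$, the horizon enters the bound.

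The next result shows that a dependence on the horizon is unavoidable for a large class of systems, with or without drift. Let $(A_v,B_v)$ be the linearization of $f$ at $\zeta(v)$. Let $\mathcal C_v$ be its controllable subspace, and let $\bar A_v$ be the map induced by $A_v$ on $\mathbb R^n/\mathcal C_v$.

**Theorem 2.** *Let $f$ and $\zeta$ be $C^2$, and suppose that $\operatorname{im}h'(v)\not\subseteq\mathcal C_v$ for some $v\in\mathcal V$. Then $1$ is an eigenvalue of $\bar A_v$. If $k\le n$ is the size of its largest Jordan block, then*
$$\mathfrak R_1(T,P)\ge c\,T^{\frac1{k+2}}P^{\frac{k+1}{k+2}}\qquad\text{for }T\ge T_0,\ 1\le P\le T.$$
*The bound also holds for algorithms that know all costs in advance and ignore the constraints.*

**Corollary 2.** *Let $f$ and $\zeta$ be $C^2$ with $\zeta(\mathcal V)\subset\operatorname{int}\mathcal Z$. Suppose that, for every $v\in\mathcal V$, we have $\operatorname{im}\zeta'(v)=\ker[A_v-I\ \ B_v]$, and all eigenvalues of $\bar A_v$ other than $1$ lie in the open unit disc. Then the following are equivalent:*

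1. *$(A_v,B_v)$ is stabilizable for every $v\in\mathcal V$.*
2. *$\mathfrak R_1(T,P)\le CP$ for all $1\le P\le T$.*
3. *$\mathfrak R_1(T,1)=o(T^{1/(n+2)})$.*

See Appendix B for the proofs. The condition on $\zeta'$ says that the references cover all steady states of the linearization. Within this class of systems, local exponential stabilizability is therefore necessary for the rate obtained in [17].

To find the exact rates when stabilizability fails, we turn to driftless systems
$$\dot x=\sum_{i=1}^m[u]_i\,X_i(x) \tag{6}$$
with smooth vector fields. Let $\Delta^j(x)$ be the span at $x$ of all Lie brackets of the $X_i$ of length at most $j$, with $\Delta^0(x):=\{0\}$. The *degree of nonholonomy* $s(x)$ is the least $j$ with $\Delta^j(x)=\mathbb R^n$.

**Assumption 2.** The map $f(x,u)$ is the time-one flow of (6) under the constant input $u$, and it is defined for all $(x,u)$. The steady states are $\zeta(v)=(v,0)$ with $\mathcal V\subset\mathbb R^n$ and $\zeta(\mathcal V)\subset\operatorname{int}\mathcal Z$. At every point of $\mathcal V$, the fields $X_1,\dots,X_m$ are linearly independent, and $s:=\max_{v\in\mathcal V}s(v)$ is finite.

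Singular points, where the dimensions of the $\Delta^j$ change, are allowed. The main result rests on two lemmas. The first is a sampled, constrained form of the Chow–Rashevskii theorem.

**Lemma 1.** *Under Assumption 2, there are $N\in\mathbb N$ and $\epsilon_0>0$ with the following property. Every $x$ within distance $\epsilon_0$ of $\mathcal V$ can be steered to every $v\in\mathcal V$ in $N$ admissible steps, along which $\|z_t-\zeta(v)\|\le C\|x-v\|^{1/s}$. In particular, Assumption 1 holds with $\beta=\min\{1,p/s\}$.*

The second lemma bounds the cost of following a step change of the reference. Define
$$\Gamma_p(v,v',\tau):=\inf\Big\{\sum_{t=0}^{\tau-1}\|z_t-\zeta(v)\|^p+\sum_{t=\tau}^{2\tau-1}\|z_t-\zeta(v')\|^p\Big\}, \tag{7}$$
where the infimum is over all trajectories, admissible or not, with free initial state.

**Lemma 2.** *Let Assumption 2 hold, and let $p\in[1,2]$, $j\ge1$ and $v\in\mathcal V$. Let $\xi\notin\Delta^{j-1}(v)$ be a unit vector. Then there are $c>0$ and $\delta_0\in(0,1)$ such that*
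$$\Gamma_p\big(v,\ v\pm\delta\xi,\ \lfloor\delta^{p/j-p}\rfloor\big)\ge c\,\delta^{p/j}\qquad\text{for }0<\delta\le\delta_0.$$
*If $\xi\notin\Delta^{j-1}(v)$ for all $v$ in a segment, then $c$ and $\delta_0$ can be chosen uniformly on a subsegment.*

The lemmas are proved in Appendices C and D. For $p>1$, Lemma 2 does not follow from the usual estimates of sub-Riemannian length, because a long sequence of small inputs can have large length and small cost. We can now state the main result.

**Theorem 3.** *Let Assumption 2 hold and let $p\in[1,2]$. For $T\ge T_0$ and $1\le P\le T$,*
$$\mathfrak R_p^*(T,P)\asymp\mathfrak R_p(T,P)\asymp T^{\theta}P^{1-\theta},\qquad\theta=\frac{\max\{s-p,0\}}{ps+s-p}.$$
*Algorithm 1 with $r_t=\eta_{t-1}$ attains this rate without knowing $T$ or $P$.*

Appendix E contains the proof. Regret linear in the path length is thus attainable exactly when $s\le p$. The lower bound on $\mathfrak R_p^*$ compares against an admissible trajectory, so the loss is not an artifact of a benchmark that jumps between steady states.

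For arbitrary convex costs, the adversary needs room to move. Let $s^\circ$ be the largest $j$ such that $\mathcal V$ contains a nondegenerate segment whose direction lies outside $\Delta^{j-1}(v)$ at each of its points $v$. Clearly $s^\circ\le s$.

Equality holds whenever $s(v)=s$ on an open subset of $\mathcal V$. Indeed, $\Delta^{s-1}$ is a continuous field of proper subspaces near any point of that subset where its dimension is maximal.

**Theorem 4.** *Let Assumption 2 hold, and let $R_j:=T^{\frac{2j-1}{3j-1}}(1+P)^{\frac j{3j-1}}$. For $T\ge T_0$ and $0\le P\le T$,*
$$c\,R_{s^\circ}\le\mathfrak R_{\rm cvx}(T,P)\le C\,R_s.$$
*In particular, if $s^\circ=s$, the minimax static regret is of order $T^{(2s-1)/(3s-1)}$. The lower bound uses only linear costs.*

This is proved in Appendix F.

**Remark 1 (Randomization).** Theorem 4, unlike Theorems 2 and 3, concerns deterministic algorithms, as does [17]. The distinction matters: against a fixed sequence of linear costs, randomized algorithms attain $O(\sqrt T)$ static regret with only $O(\sqrt T)$ expected changes of the reference [23].

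## 5 Examples

### 5.1 Unicycle

Let the state be a planar position together with a heading $\phi$, and let $X_1=(\cos\phi,\sin\phi,0)$ and $X_2=(0,0,1)$. Then $s=s^\circ=2$. Turning by $a$, driving by $a$, turning back, and reversing by $a\cos a$ moves the vehicle sideways by $a\sin a$. A lateral correction of size $\delta$ therefore uses inputs of order $\sqrt\delta$.

Suppose the costs are Lipschitz and the set point moves sideways at speed $P/T$. Applying this maneuver continually costs order $\sqrt{TP}$. Waiting until the error reaches $\delta$ costs order $T\delta+P/\sqrt\delta$, whose minimum is of order $T^{1/3}P^{2/3}$. By Theorem 3, no algorithm does better. This also shows that Theorem 2 is sharp for $k=1$.

For quadratic costs, the regret is of order $P$, although such costs can prevent predictive control from stabilizing this system [12].

### 5.2 Car

In chained coordinates $y\in\mathbb R^4$, the kinematic car has $X_1=(1,0,y_2,y_3)$ and $X_2=(0,1,0,0)$. Hence $s=s^\circ=3$. The hard direction is $y_4$, which corresponds to parallel parking. The identity
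$$\tfrac{d}{dt}(y_4-y_1y_3)=-y_1y_2[u]_1$$
illustrates Lemma 2: a maneuver near the origin with quadratic cost $E$ changes $y_4-y_1y_3$ by $O(E^{3/2})$, however long it lasts. Even for quadratic costs and $P=1$, the minimax regret grows as $T^{1/7}$.

### 5.3 A system with drift

Consider a planar body with position $y\in\mathbb R^2$, thrust $[u]_1$ and torque $[u]_2$:
$$\ddot y=[u]_1(\cos\phi,\sin\phi),\qquad\ddot\phi=[u]_2.$$
Sample it with a zero-order hold, and take its rest configurations as references. The lateral position and velocity form an uncontrollable Jordan block of size $k=2$. Theorem 2 gives $\mathfrak R_1(T,P)\ge cT^{1/4}P^{3/4}$.

## 6 Conclusion

Nonlinear dynamics can change the exponents of the optimal regret. A first-order rank condition is necessary for regret linear in the path length under Lipschitz costs. For nonholonomic systems, the minimax rate is set by the degree of nonholonomy and the growth of the cost. The modular combination of an OCO algorithm and an RG attains this rate, provided that the RG postpones small corrections.

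Two questions remain open. We have no matching upper bound for general systems with drift, and the bounds in Theorem 4 differ when $s^\circ<s$. Our upper bounds also assume an exact model without disturbances.

## Appendices

### A Proof of Theorem 1 and Corollary 1

*Theorem 1.* Let $0=t_0<t_1<\dots$ be the update times below $T$. For $i\ge1$, put
$$b_i:=\|r_{t_i}-v_{t_i-1}\|=\|r_{t_i}-r_{t_{i-1}}\|\le\Pi_{t_i}-\Pi_{t_{i-1}}.$$
By (4), $\|x_{t_i}-h(v_{t_i-1})\|<b_i/\kappa\le\epsilon_0$. Since also $x_0\in h(\mathcal V)$, every plan requested in [S2] exists. The closed loop is a concatenation of pieces of admissible plans, so it is admissible.

Moreover, $\|x_{t_i}-h(v_{t_i})\|\le(l+1/\kappa)b_i$. With $e_t:=\|z_t-\zeta(v_t)\|$, applying (3) to each plan gives
$$\sum_te_t^p\le\gamma\|x_0-h(r_0)\|^\beta+C\sum_{i\ge1}b_i^\beta. \tag{8}$$
At update times $r_t=v_t$, and at all other times (4) fails. In both cases $\|r_t-v_t\|\le\delta_t+\kappa e_t$, so
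$$\|z_t-\zeta(r_t)\|^p\le C(e_t^p+\delta_t^p). \tag{9}$$

Write $\Pi:=\mathcal R_T^{\rm PL}$. If $\beta=1$, then $\delta_t=0$ and $\sum_ib_i\le\Pi$, which proves (5). If $\beta<1$, then $b_i>\delta_{t_i}>0$, and therefore
$$\sum_ib_i^\beta\le\sum_ib_i\delta_{t_i}^{\beta-1}\le T^\theta\sum_i\frac{\Pi_{t_i}-\Pi_{t_{i-1}}}{\Pi_{t_i}^\theta}\le T^\theta\int_0^\Pi y^{-\theta}dy=\frac{T^\theta\Pi^{1-\theta}}{1-\theta}.$$
In addition,
$$\sum_t\delta_t^p\le\Pi^{1-\theta}\sum_t(t+1)^{\theta-1}\le\frac{T^\theta\Pi^{1-\theta}}\theta.$$
Together with (8) and (9), this proves (5). The regret bound follows from $L_t(z_t)\le\bar L_t(r_t)+\|z_t-\zeta(r_t)\|$. ∎

*Corollary 1.* Take any $r_0\in\mathcal V$ and $r_t=\eta_{t-1}$ for $t\ge1$. Then $\mathcal R_T^{\rm PL}\le P+d$ and $\sum_t\|r_t-\eta_t\|^p\le d^{p-1}(P+d)$. By (2) and (5),
$$\mathcal R_T(\eta)\le2\sum_t\|z_t-\zeta(r_t)\|^p+2l^p\sum_t\|r_t-\eta_t\|^p\le CT^\theta P^{1-\theta},$$
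where we used $1\le P\le T$.

For convex $\bar L_t$, run projected gradient descent with step size $\mu$ and subgradients of norm at most $l$. By [1, Theorem 2], $\mathcal R_T^{\rm OCO}(a)\le C\big((1+P)/\mu+\mu T\big)$ for all comparators of path length at most $P$. Also $\mathcal R_T^{\rm PL}\le l\mu T$. For $\mu\le2$, Theorem 1 yields
$$\mathcal R_T(a)\le C\big((1+P)/\mu+T\mu^{1-\theta}\big).$$
Choose $\mu=((1+P)/T)^{1/(2-\theta)}$. ∎

### B Proof of Theorem 2 and Corollary 2

*Theorem 2.* Let $\pi$ be the projection onto $\mathbb R^n/\mathcal C_v$. Since $\mathcal V$ is convex with nonempty interior, there is a unit vector $\xi$ such that $v':=v+\delta\xi\in\mathcal V$ for small $\delta>0$ and $e:=\pi h'(v)\xi\ne0$. Differentiating $h=f\circ\zeta$ along $\xi$ gives $\bar A_ve=e$. The minimal polynomial of $\bar A_v$ is therefore
$$\chi(\lambda)=(\lambda-1)^k\tilde\chi(\lambda),\qquad k\ge1,\quad\tilde\chi(1)\ne0.$$
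Let $\tau:=\lfloor\delta^{-1/(k+1)}\rfloor$. We claim that there are $\epsilon>0$ and $\delta_0\le1/2$ such that
$$\Gamma_1(v,v',\tau)\ge\epsilon\tau\delta\qquad\text{for }0<\delta\le\delta_0. \tag{10}$$

Suppose that a trajectory has cost $E\le\epsilon\tau\delta$ in (7), with $\epsilon\le1$. The constants below are independent of $\epsilon$ and $\delta$. For small $\delta$, the trajectory stays near $\zeta(v)$. Hence $\tilde x_t:=\pi(x_t-h(v))$ satisfies
$$\tilde x_{t+1}=\bar A_v\tilde x_t+O(\|z_t-\zeta(v)\|^2).$$
Choose a linear functional $\ell$ with $\ell(e)=1$, put $y_t:=\ell(\tilde x_t)$, and let $q$ denote the forward shift. Since $\chi(\bar A_v)=0$, only the remainder terms survive in $\chi(q)y_t$. Thus
$$\sum_{t=0}^{2\tau-1-n}|\chi(q)y_t|\le C\sum_{t=0}^{2\tau-1}\|z_t-\zeta(v)\|^2\le C(E^2+\tau\delta^2). \tag{11}$$
On the other hand, $y$ is close to a step:
$$y_t=b\,\mathbf 1_{\{t\ge\tau\}}+\tilde y_t,\qquad b=\delta+O(\delta^2),\qquad\sum_{t=0}^{2\tau-1}|\tilde y_t|\le CE. \tag{12}$$

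Fix a smooth function $\Psi$ supported in $[-\frac12,\frac12]$ with $\Psi^{(k-1)}(0)=1$. Let $\psi_t:=\tau^k\Psi(t/\tau-1)$. By Taylor's theorem,
$$w_t:=\chi(q^{-1})\psi_t=(-1)^k\tilde\chi(1)\Psi^{(k)}(t/\tau-1)+O(1/\tau).$$
Since $\int_0^\infty\Psi^{(k)}=-1$, we have $|w_t|\le C$ and $|\sum_{t\ge\tau}w_t|\ge c\tau$ for large $\tau$. Both $\psi$ and $w$ are supported in $[\tau/2,3\tau/2+n]$, so shifting indices gives
$$\sum_{t\in\mathbb Z}w_ty_t=\sum_{t\in\mathbb Z}\psi_t\,\chi(q)y_t.$$
We bound the left side from below by (12) and the right side from above by (11), and obtain
$$c\tau\delta\le CE+C\tau^k(E^2+\tau\delta^2).$$
Dividing by $\tau\delta$ and using $\tau^{k+1}\delta\le1$ yields $c\le C(\epsilon+\epsilon^2+1/\tau)$. This is false for small $\epsilon$ and $\delta$, which proves (10).

Now take $\delta=\delta_0(P/T)^{(k+1)/(k+2)}$. Let $\eta_t$ alternate between $v$ and $v'$ every $\tau$ steps, starting at $v$, and let $L_t(z)=\|z-\zeta(\eta_t)\|$. The path length is at most $T\delta/\tau\le2T\delta^{(k+2)/(k+1)}\le P$. Since $\tau\le CT^{1/(k+2)}$, there are at least $T/(4\tau)$ complete periods for $T\ge T_0$. By (10), every trajectory has regret at least $\epsilon T\delta/4$, which is the claimed bound. ∎

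*Corollary 2.* Assume statement 1. A stabilizing gain and a quadratic Lyapunov function for $(A_v,B_v)$ remain valid for nearby references and, locally, for the nonlinear system. By compactness of $\mathcal V$, there are $\epsilon_0>0$ and $\lambda<1$ such that, for all $v\in\mathcal V$, every $x$ with $\|x-h(v)\|\le2\epsilon_0$ has an admissible trajectory with
$$\|z_t-\zeta(v)\|\le C\lambda^t\|x-h(v)\|.$$
More distant targets are reached at bounded cost through waypoints spaced at most $\epsilon_0/l$ apart on a segment in $\mathcal V$. So Assumption 1 holds with $p=\beta=1$, and Corollary 1 gives statement 2. Statement 2 implies statement 3.

If statement 1 fails at $v$, then $1$ is an eigenvalue of $\bar A_v$. Hence there is $x\notin\mathcal C_v$ with $(A_v-I)x\in\mathcal C_v$. The Hautus test on $\mathcal C_v$ gives $(A_v-I)\mathcal C_v+\operatorname{im}B_v=\mathcal C_v$. We can therefore find $x_c\in\mathcal C_v$ and $u$ with $(A_v-I)(x+x_c)+B_vu=0$. By hypothesis, $x+x_c\in\operatorname{im}h'(v)\setminus\mathcal C_v$. Theorem 2 now contradicts statement 3. ∎

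### C Proof of Lemma 1

We use the classical commutator formula [19, Chapter 1]. Let $Y$ be an iterated bracket of length $b$, and let $a\in\mathbb R$ be small. Then a concatenation of a fixed number of flows of the fields $\pm X_i$, each for time $|a|^{1/b}$, maps $x$ to
$$x+aY(x)+O(|a|^{1+1/b}).$$
This holds uniformly on compact sets, and the endpoint is continuous in $(a,x)$. Each flow is one step of (1) with an input of norm $|a|^{1/b}$.

The iterated brackets $Y_1,\dots,Y_M$ of length at most $s$ span $\mathbb R^n$ on a compact neighborhood $\mathcal K$ of $\mathcal V$. We choose $\mathcal K$ with $\mathcal K\times\{0\}\subset\operatorname{int}\mathcal Z$.

Fix $x\in\mathcal K$. For $y$ near $x$, let $a(y)$ be the minimum-norm solution of $\sum_ia_iY_i(x)=y-x$, so that $\|a(y)\|\le C\|y-x\|$. Execute the $M$ corresponding maneuvers in turn, starting from $x$. The endpoint $F(y)$ is continuous in $y$ and satisfies
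$$\|F(y)-y\|\le C\|y-x\|^{1+1/s}.$$
Let $\|x'-x\|\le\epsilon_0$. For small $\epsilon_0$, the map $y\mapsto x'+y-F(y)$ sends the closed ball of radius $\|x'-x\|$ about $x'$ into itself. Brouwer's theorem gives a point $y$ in this ball with $F(y)=x'$. The inputs and state excursions of this move are at most $C\|x'-x\|^{1/s}$, so the move is admissible for small $\epsilon_0$.

Shrink $\epsilon_0$ so that $\mathcal K$ contains the $\epsilon_0$-neighborhood of $\mathcal V$. If $\|x-v\|\le\epsilon_0$, one move suffices. Otherwise, move to the nearest point of $\mathcal V$, and then follow the segment to $v$ in at most $\lceil d/\epsilon_0\rceil$ moves. In this case the deviations are bounded by a constant, and hence by $C\|x-v\|^{1/s}$.

Padding with zero inputs gives a common length $N$. Resting at $v$ afterwards gives (3) with exponent $p/s$. Since $\|x-v\|$ is bounded, (3) also holds with $\beta=\min\{1,p/s\}$. ∎

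### D Proof of Lemma 2

Write $v'=v\pm\delta\xi$ and $\tau=\lfloor\delta^{p/j-p}\rfloor$, so that
$$\tfrac12\delta^{p/j}\le\tau\delta^p\le\delta^{p/j}.$$
If $j=1$, then $\tau=1$. The claim follows, uniformly in $v$, from the local bound $\|x_1-v\|\le C\|z_0-\zeta(v)\|$. Assume from now on that $j\ge2$.

*Step 1: a function that is hard to change.* For a word $I=(i_1,\dots,i_b)$, let $D_I:=X_{i_1}\cdots X_{i_b}$, with $D_\emptyset$ the identity. We use the existence of privileged coordinates at any point where the brackets span [18, Section 4], [19, Section 2.1]. These are smooth local coordinates $y_i$ centered at $v$, with integer weights $w_i$, such that
$$\Delta^b(v)=\bigcap_{w_i>b}\ker dy_i(v),\qquad D_Iy_i(v)=0\quad\text{for }|I|<w_i.$$
Since $\xi\notin\Delta^{j-1}(v)$, some $y_i$ with $w_i\ge j$ has $dy_i(v)\xi\ne0$. Rescaling it and taking its Taylor polynomial of degree $j$ gives a polynomial $\varphi$ with
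$$d\varphi(v)\xi=1,\qquad D_I\varphi(v)=0\quad\text{for }|I|<j. \tag{13}$$

*Step 2: consequences of a small cost.* Suppose that a trajectory has cost at most $\epsilon^p\tau\delta^p$ in (7), where $\epsilon\le1$. We derive a contradiction for small $\epsilon$ and $\delta$, with constants independent of both. Put $\rho:=(\epsilon\delta)^{1/j}$, and let $\delta$ be so small that $\delta\le\rho$.

By averaging, there are times $t_0<\tau\le t_1$ with
$$\|x_{t_0}-v\|\le\epsilon\delta=\rho^j,\qquad\|x_{t_1}-v'\|\le\epsilon\delta. \tag{14}$$
Since $p\le2$, the sequence of errors in (7) has $\ell_2$-norm at most $\epsilon\delta^{1/j}$. Also $\sqrt\tau\,\delta\le\tau^{1/p}\delta\le\delta^{1/j}$. Consequently,
$$\|u\|_{\ell_2}\le\epsilon\delta^{1/j},\qquad\|x-v\|_{\ell_2}\le2\delta^{1/j},\qquad\|x-v\|_{\ell_\infty}\le2\rho.$$
Between the sampling instants $t$ and $t+1$, the solution $x(\cdot)$ of (6) stays within $C\|u_t\|$ of $x_t$. By the Cauchy–Schwarz inequality and $\epsilon\le\epsilon^{2/j}$,
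$$\sup_{[t_0,t_1]}\|x(t)-v\|\le C\rho,\qquad\int_{t_0}^{t_1}\|x(t)-v\|\,\|u(t)\|\,dt\le C\epsilon\delta^{2/j}\le C\rho^2. \tag{15}$$

*Step 3: integration by parts.* Since the $X_i(v)$ are linearly independent, there are affine functions $\alpha_1,\dots,\alpha_m$ that vanish at $v$ and for which $(X_{i'}\alpha_i(v))_{i,i'}$ is the identity matrix. Along the solution,
$$\dot\alpha_i=[u]_i+O(\|x-v\|\,\|u\|).$$
For every smooth function $\psi$,
$$\frac d{dt}\Big(\psi-\sum_i\alpha_iX_i\psi\Big)=\sum_i([u]_i-\dot\alpha_i)X_i\psi-\sum_{i,i'}\alpha_i[u]_{i'}X_{i'}X_i\psi. \tag{16}$$
Let $S_b:=\max_{|I|=b}\sup_{[t_0,t_1]}|D_I\varphi(x(t))|$. Integrate (16) from $t_0$ with $\psi=D_I\varphi$ and $|I|=b<j$. By (13) and (14), $|\psi(x_{t_0})|\le C\rho^j$. Using (15), we get
$$S_b\le C\big(\rho^j+\rho S_{b+1}+\rho^2S_{b+2}\big),\qquad0\le b<j.$$
Since $S_j,S_{j+1}\le C$, downward induction gives $S_b\le C\rho^{j-b}$. In particular, $|\varphi(x_{t_1})|\le C\epsilon\delta$.

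However, (13) and (14) also give $|\varphi(x_{t_1})|\ge\delta-C\delta^2-C\epsilon\delta$. Choosing first $\epsilon$ and then $\delta_0$ small yields a contradiction. Hence $\Gamma_p\ge\epsilon^p\delta^{p/j}/2$.

*Step 4: uniformity.* The constants depend on $v$ only through bounds on the coefficients of $\varphi$ and the $\alpha_i$. For the $\alpha_i$, these bounds can be chosen uniformly on $\mathcal V$ by compactness.

The polynomials of degree at most $j$ that satisfy the second condition in (13) form the kernel of a matrix depending continuously on $v$. On an open subsegment, this matrix has constant rank, so the orthogonal projector onto its kernel is continuous. Take $\varphi$ at one point of this subsegment, project it onto the neighboring kernels, and normalize. This gives (13) with bounded coefficients on a smaller subsegment. ∎

### E Proof of Theorem 3

Lemma 1 and Corollary 1 give the upper bound. Since $\mathfrak R_p^*\le\mathfrak R_p$, it remains to bound $\mathfrak R_p^*$ from below.

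*The costs.* Choose $v\in\mathcal V$ with $s(v)=s$. The set $\mathcal V-v$ is not contained in the proper subspace $\Delta^{s-1}(v)$. Hence there is a unit vector $\xi\notin\Delta^{s-1}(v)$ with $v':=v+\delta\xi\in\mathcal V$ for all $\delta\le\delta_0$. We take $\delta_0$ small enough for Lemma 2 with $j=s$. Put
$$\tau:=\lfloor\delta^{p/s-p}\rfloor,\qquad K:=\min\big\{\lfloor T/(N+\tau)\rfloor,\ \lfloor P/\delta\rfloor\big\}.$$
Let $w_0=v$, and let $w_1,\dots,w_K$ be independent and uniform on $\{v,v'\}$. For a constant $\omega\in(0,1]$ fixed below, episode $i$ consists of

- $N$ steps with cost $\omega\|z-\zeta(w_{i-1})\|^p$, followed by
- $\tau$ steps with cost $\|z-\zeta(w_i)\|^p$.

After episode $K$, the last cost is repeated. All these costs lie in $\mathcal L_p^*$, and the path length is at most $K\delta\le P$.

*Cost in hindsight.* By Lemma 1, one can move to $w_i$ during the first $N$ steps of episode $i$ and rest there. The first episode then costs at most $C\omega$, and each later one at most $C\omega\delta^{p/s}$. Thus
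$$J_T^*\le C\omega(1+K\delta^{p/s}). \tag{17}$$

*Cost of an online algorithm.* Condition on the algorithm's internal randomness and on $w_1,\dots,w_{i-1}$. This fixes the state at the start of the second part of episode $i$. Index that time by $0$. Let $(z_t)_{t<\tau}$ and $(z_t')_{t<\tau}$ be the continuations for $w_i=v$ and $w_i=v'$, and let $E$ and $E'$ be their costs.

System (6) is reversible: $f(x_{t+1},-u_t)=x_t$. Since $x_0=x_0'$, the sequence
$$(x_\tau,-u_{\tau-1}),\ \dots,\ (x_1,-u_0),\ z_0',\ \dots,\ z_{\tau-1}'$$
is a trajectory. If $E\le1$, local Lipschitz continuity of $f$ gives $\|(x_{t+1},-u_t)-\zeta(v)\|\le C\|z_t-\zeta(v)\|$. Lemma 2 then implies
$$CE+E'\ge\Gamma_p(v,v',\tau)\ge c\delta^{p/s}.$$
Hence $(E+E')/2\ge c\delta^{p/s}$, and this also holds trivially if $E>1$. Summing over the episodes gives
$$\mathbb E\sum_tL_t(z_t)\ge cK\delta^{p/s}. \tag{18}$$

*Choice of parameters.* If $s\ge2$, then $\beta=p/s$, and we take $\delta=\delta_0(P/T)^{1/(p+1-\beta)}$. In this case $\tau\le CT^{(p-\beta)/(p+1-\beta)}$, so both floors in the definition of $K$ are positive for $T\ge T_0$. Therefore
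$$K\delta^{p/s}\ge c\min\{T\delta^p,\ P\delta^{\beta-1}\}\ge cT^\theta P^{1-\theta}.$$
If $s=1$, we take $\delta=\delta_0$. Then $\tau=1$ and $K\delta^p\ge cP$, which is the same bound with $\theta=0$.

In both cases $K\delta^{p/s}\ge c$, and none of the constants so far depends on $\omega$. We can thus fix $\omega$ so that the right side of (17) is at most half the right side of (18). The expected regret is then at least $cT^\theta P^{1-\theta}$, and so is the algorithm's expected regret on some fixed cost sequence. ∎

### F Proof of Theorem 4

The upper bound follows from Lemma 1 and Corollary 1 with $p=1$ and $\theta=(s-1)/(2s-1)$.

For the lower bound, let $j=s^\circ$. Lemma 2 with $p=1$ holds uniformly on a segment $\{v_*+\lambda\xi:|\lambda|\le D\}\subset\mathcal V$. We may assume $D\le1/2$ and $\delta_0\le D/4$. Put
$$\delta:=\Big(\frac{1+P}T\Big)^{\frac j{3j-1}},\qquad\tau:=\lfloor\delta^{1/j-1}\rfloor,\qquad K:=\Big\lfloor\frac{D^2}{16\delta^2}\Big\rfloor.$$
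Suppose first that $\delta\le\delta_0$.

*One phase.* Let $M_1=v_*,M_2,\dots,M_{2K}$ be a symmetric random walk with steps $\pm\delta\xi$, frozen once its distance from $v_*$ reaches $D/2$. It is a martingale with values in the segment. By Kolmogorov's inequality, it freezes with probability at most $8K\delta^2/D^2\le1/2$. Hold each value for $\tau$ time steps, and let $m_t$ be the value at time $t$.

Given a deterministic algorithm, define recursively
$$L_t(z):=g_t^\top z,\qquad g_t:=\frac{z_t-\zeta(m_t)}{\|z_t-\zeta(m_t)\|},$$
with $g_t:=0$ if the denominator vanishes. This is well defined because $z_t$ depends only on earlier costs. In particular, $g_t$ depends only on the history of the walk up to time $t$.

Use the comparator $a:=M_{2K}$ throughout the phase. Since $\zeta$ is linear and the walk is a martingale,
$$\mathbb E\big[L_t(z_t)-\bar L_t(a)\big]=\mathbb E\big[g_t^\top(z_t-\zeta(m_t))\big]=\mathbb E\|z_t-\zeta(m_t)\|.$$
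If the walk does not freeze, Lemma 2 applies to each of the $K$ pairs $(M_{2i-1},M_{2i})$. The expected regret in the phase is therefore at least
$$\tfrac12Kc\,\delta^{1/j}\ge c\,\delta^{-(2j-1)/j}.$$

*All phases.* A phase lasts $2K\tau\le\delta^{-(3j-1)/j}=T/(1+P)$ steps. Run $\lfloor1+P\rfloor$ phases with independent walks, and then use zero costs with an unchanged comparator. The comparator has path length at most $2DP\le P$. The expected regret is at least
$$c(1+P)\delta^{-(2j-1)/j}=cR_j,$$
so some fixed sequence of costs and comparators attains this value.

Finally, suppose that $\delta>\delta_0$. Decrease $P$ until $\delta=\delta_0$, which keeps $P\ge0$ for $T\ge T_0$. The argument above then gives regret at least $cT$. This suffices because $R_j\le2T$ for $P\le T$. ∎
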